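# A Sampling Theorem for Implicit Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit neural representations (INRs) are trained on pixels and evaluated between them. A deep sinusoidal network (SIREN) generally has unbounded spectrum, so classical sampling theory does not say when its pixels determine it. We show that the threshold is exactly its number of parameters $P$. For almost every SIREN, any $P+1$ pixels that are not concentrated on a quadric determine the network among all networks of its architecture. The only aliases come from folding the first-layer frequencies, so the Nyquist condition is needed for these frequencies and for none of their harmonics. With one pixel fewer, every image can be fitted exactly, and a nonconstant image leaves the unobserved values unconstrained. We also prove a uniform version: for almost every choice of first-layer frequencies, polynomially many pixels distinguish any two SIRENs, whatever their weights. The proofs connect the empirical neural tangent kernel (NTK) with Ax's theorem on the transcendence of exponentials. They also give the exact rank of the NTK on the grid.

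## 1. Introduction

An INR stores a signal as a neural network that maps coordinates to values [13, 15]. Inpainting and super-resolution rely on the samples seen in training to control the network everywhere else.

Yüce, Ortiz-Jiménez, Besbinar and Frossard [20] described INRs as structured dictionaries. The atoms are integer combinations of the first-layer frequencies, and even a three-layer SIREN uses infinitely many of them. Every grid therefore folds different atoms onto each other, and they traced the aliasing artifacts of INRs to this underspecification. They also observed that the coefficients depend on few parameters, and compared this structure to sparsity.

For classical dictionaries, sparsity leads to sampling theorems. A sum of a few sinusoids is determined by a comparable number of consecutive samples [16]. No such theorem seems to be known for deep INRs, and Najaf and Ongie [8] single out the number of measurements an INR needs as a basic open question. We address it for pixel samples:

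1. *How many pixels determine an INR?*
2. *Which aliases remain when there are enough pixels?*

Existing dimension-counting results use samples in generic position [5, 11, 14]. They do not cover a grid, which is where frequencies fold. Randomly shifting or stretching the grid does not help, because the first layer absorbs these changes. Our sample positions are prescribed.

Our contributions, for scalar SIRENs of any depth, are the following:

- We prove that $P+1$ pixels determine almost every SIREN with $P$ parameters, and we list all its aliases (Theorem 1).
- We prove that, with random frequencies, polynomially many pixels distinguish *all* SIRENs (Theorem 2).
- We show that the threshold $P+1$ is exact: every image on $P$ pixels is fitted without error (Theorem 3).
- We determine the rank of the empirical NTK on the grid (Theorem 4).

These results concern the information in the samples. They do not give an efficient recovery algorithm.

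## 2. Sinusoidal Representations on a Grid

A SIREN $f_\theta:\mathbb R^D\to\mathbb R$ computes

$$
\begin{aligned}
v^{(0)}(r)&=\Omega r+\phi,\\
v^{(\ell)}(r)&=W^{(\ell)}\sin v^{(\ell-1)}(r)+b^{(\ell)},\qquad \ell=1,\dots,L,\\
f_\theta(r)&=v^{(L)}(r).
\end{aligned}\tag{1}
$$

Here $v^{(\ell)}\in\mathbb R^{F_\ell}$, with $F_0=T$ and $F_L=1$. As in [20], layer $0$ is the *mapping*, and the rows $\omega_1,\dots,\omega_T$ of $\Omega$ are the *mapping frequencies*. Layers $1,\dots,L-1$ are *hidden*.

We assume throughout that $L\ge2$, that $F_0,\dots,F_{L-1}\ge2$, and that $F_1\ge T$. This includes the usual constant-width networks. The numbers of parameters and of hidden neurons are

$$
P=T(D+1)+\sum_{\ell=1}^LF_\ell(F_{\ell-1}+1),\qquad N=\sum_{\ell=1}^{L-1}F_\ell .
$$

**Neuron symmetries.** Three operations on the mapping or a hidden layer preserve $f_\theta$:

- permuting its neurons;
- negating the incoming weights, bias and outgoing weights of a neuron;
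- adding $\pm\pi$ to the bias of a neuron and negating its outgoing weights.

We call their compositions *neuron symmetries*.

**Pixels.** A pixel is a point of $\mathbb Z^D$, so the Nyquist band is $(-\pi,\pi)^D$. Samples on one hyperplane cannot reveal frequencies in the normal direction. We exclude such masks by a mild condition.

**Definition.** A finite set $X\subset\mathbb Z^D$ is *spread* if every nonzero real polynomial of degree at most two is nonzero at $(T+1)(D+3)$ or more points of $X$.

Such a polynomial has at most $2m^{D-1}$ zeros in a grid of side $m$. Hence *every* set of at least $2m^{D-1}+(T+1)(D+3)$ pixels of that grid is spread. Finite supersets of spread sets are spread.

## 3. Sampling Theory of INRs

Our main result places no restriction on the competing network's weights or frequencies.

**Theorem 1.** *For almost every $\theta\in\mathbb R^P$ the following holds. Let $X$ be any spread set of at least $P+1$ pixels, and let $\theta'\in\mathbb R^P$ satisfy $f_{\theta'}=f_\theta$ on $X$. Then, after a neuron symmetry is applied to $\theta'$, the two networks have the same weights and biases in layers $1,\dots,L$, and*

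$$
(\Omega'-\Omega)x+\phi'-\phi\in2\pi\mathbb Z^T\qquad\text{for all }x\in X.\tag{2}
$$

*If the differences of points of $X$ generate $\mathbb Z^D$, then $\Omega'\equiv\Omega$ and $\phi'\equiv\phi$ modulo $2\pi$, so the networks agree on every pixel. If in addition all mapping frequencies of both networks lie in the Nyquist band, then $f_{\theta'}=f_\theta$ on $\mathbb R^D$.*

*Proof.* See Appendix A.3.

Every change of the form (2) preserves the samples, so this list of aliases is complete. The hidden layers create harmonics of arbitrarily high frequency, but no further ambiguity.

**Example.** Take $D=2$, a mapping of size $256$ and three hidden layers of width $256$. This is a single-channel version of an architecture used in [20], and $P=198{,}401$. Almost every such network is determined, up to symmetries and folding modulo $2\pi$, by *any* $198{,}402$ pixels of a $512\times512$ image. Indeed, such a set is spread. It also covers more than half of the image, so it contains horizontal and vertical neighbours.

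The conclusion is stable under bounded weights. It also applies to networks trained on images that they cannot fit.

**Corollary 1.** *Let $X$ be spread with $|X|>P$.*

*(a) Suppose the differences of $X$ generate $\mathbb Z^D$. Let $\mathcal K$ be a compact set of parameters with mapping frequencies in the Nyquist band, and let $R\subset\mathbb R^D$ be compact. For almost every $\theta\in\mathcal K$ there is a constant $C$ such that*

$$
\max_R|f_{\theta'}-f_\theta|\le C\max_X|f_{\theta'}-f_\theta|\qquad\text{for all }\theta'\in\mathcal K .
$$

*(b) For almost every image $y\in\mathbb R^X$, the conclusion of Theorem 1 holds at every stationary point of $\sum_{x\in X}(f_\theta(x)-y(x))^2$ where the Jacobian of $\theta\mapsto f_\theta|_X$ has rank $P$.*

*Proof.* See Appendix A.6.

Theorem 1 excludes a null set of weights, which may contain pruned or quantized networks. If the frequencies are drawn at random and then frozen, as for Fourier features [15], no weights need to be excluded.

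**Theorem 2.** *For almost every $\Omega\in\mathbb R^{T\times D}$ the following holds for every architecture. If two SIRENs of that architecture, with frequency matrix $\Omega$ and arbitrary real phases, weights and biases, agree on more than $40F_1^2NP$ pixels, then they agree on $\mathbb R^D$.*

*Proof.* See Appendix A.4.

The pixels may lie anywhere in $\mathbb Z^D$, even on one line. At fixed width the bound is quadratic in the depth, and it does not involve the size of the weights. A bandwidth argument could not give this, since the effective bandwidth grows without limit with the weights.

## 4. Failure modes of sampling

### 4.1 Underspecification

Theorem 1 fails as soon as one pixel is removed.

**Theorem 3.** *Let $X$ be spread with $|X|\le P$. Then every $y\in\mathbb R^X$ equals $f_\theta|_X$ for some $\theta$.*

*Suppose further that $y$ is nonconstant or that $|X|<P$. Let $X'\subset\mathbb R^D\setminus X$ be finite, $y'\in\mathbb R^{X'}$ and $\varepsilon>0$. Then $\theta$ can also be chosen so that $|f_\theta-y'|<\varepsilon$ on $X'$, the Jacobian on $X$ has rank $|X|$, and $(\Omega,\phi)$ lies in any prescribed nonempty open set.*

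*Proof.* See Appendix A.5.

For $|X|>P$ the representable images form a null set, by Sard's theorem. The capacity of a SIREN on spread sets is thus exactly one real pixel value per parameter. Below this threshold, low mapping frequencies cannot by themselves prevent aliasing. The interpolants we construct use large weights in the last hidden layer.

One spare parameter also suffices for gradient methods, given a suitable initialization.

**Corollary 2.** *Let $X$ be spread with $|X|<P$. There are $\theta_0$ and $c>0$ such that, for every $y\in\mathbb R^X$ with $\|y\|\le c$, gradient flow on the squared loss from $\theta_0$ converges exponentially fast to an exact fit.*

*Proof.* See Appendix A.6.

A fixed rescaling of intensities brings all images with values in $[0,1]$ into this ball.

### 4.2 Exceptional frequencies

Some frequencies must be excluded in Theorem 2. Suppose that $\cos\omega=p/q$ is rational, with $0<\omega<\pi$. Chebyshev polynomials have integer coefficients, so $\cos(\omega x)\in q^{-|x|}\mathbb Z$ for integers $x$. The nonzero two-neuron network

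$$
r\mapsto\sin\big(2\pi q^m\cos(\omega r)\big)
$$

therefore vanishes at all pixels with $|x|\le m$, for any chosen $m$. These frequencies are dense. Adding this network to a target also shows that Theorem 1 cannot allow wider competitors.

### 4.3 ReLU activations

Theorem 2 is false for Fourier feature networks with ReLU activations. Given a finite $X$ and $\omega\ne0$, choose $\varphi$ so that $s=\max_X\sin(\langle\omega,x\rangle+\varphi)<1$. Then $\operatorname{ReLU}(\sin(\langle\omega,r\rangle+\varphi)-s)$ vanishes on $X$ but not identically. Architectures with the same harmonic dictionary can thus have different sampling properties.

## 5. The NTK dictionary on a grid

### 5.1 Number of atoms

Let $J(\theta)\in\mathbb R^{X\times P}$ be the Jacobian of $\theta\mapsto f_\theta|_X$. The Gram matrix of the empirical NTK is $JJ^\top$, and [20] interprets its eigenvectors as dictionary atoms. Those with nonzero eigenvalue span the column space of $J$. Write

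$$
g^{(\ell)}_j(x)=\partial f_\theta(x)/\partial b^{(\ell)}_j
$$

for the gradient backpropagated to neuron $j$ of layer $\ell$.

**Theorem 4.** *Let $X$ be spread.*

*(a) For almost every $\theta$, the NTK Gram matrix on $X$ has rank $\min(|X|,P)$.*

*(b) Suppose $|X|>P$. Fix a function $k^{(\ell)}_j:X\to\mathbb R$ for each hidden neuron, at least one of them nonconstant. For almost every $\theta$, the vector $\sum_{\ell,j}g_j^{(\ell)}k_j^{(\ell)}\in\mathbb R^X$ lies outside the column space of $J(\theta)$.*

*Proof.* See Appendix A.2.

Part (b) says that a fixed pixel-dependent change of the biases cannot be imitated, to first order, by a change of parameters.

### 5.2 From the NTK to global uniqueness

Full rank only excludes nearby aliases. To exclude distant ones, suppose that the aliased networks have positive measure. Then an alias $\theta'$ can be followed analytically as $\theta$ varies.

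We differentiate the identity $f_{\theta'}(x)=f_\theta(x)$ algebraically, without using the differential equation of the exponential. Each neuron contributes an error term weighted by its backpropagated gradient. With more than $P$ pixels the NTK has a null vector, and pairing with it leaves only these error terms.

Ax's theorem [1] says that all linear relations among the error terms come from *rational* linear relations among the preactivations. Together with Theorem 4(b), this ties the preactivations of the alias to those of the target. The layers can then be identified one at a time.

## 6. Related work

The harmonic expansion of [20] was extended to general sinusoidal networks by Novello et al. [9], who use it to control bandwidth in training. The closest sampling results for INRs are those of Najaf and Ongie [8]. They prove recovery from low-pass Fourier coefficients for one hidden ReLU layer, either of width one or with a restricted mapping and positive output weights. Their guarantees concern regularized training and allow wider competitors. Ours concern pixel samples and arbitrary depth.

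Fefferman [4] and Vlačić and Bölcskei [17] identify deep sigmoidal networks from their entire input-output map. Sontag [14] showed that $2P+1$ generic samples distinguish the functions in any analytic family. Grohs and Trödler [5] and Sarangi et al. [11] develop generic sampling for neural networks. Xia and Xu [18] construct deterministic sample sets for shallow sigmoid and tanh networks. None of these results treats a deep network on a prescribed grid.

For interpolation, Madden [7] reaches the parameter count up to a constant factor on generic inputs. Saratchandran et al. [12] treat periodic networks with a layer as wide as the dataset. Yarotsky [19] uses Kronecker's theorem to show that small sine networks approximate arbitrary values on finite sets. Theorem 3 combines that idea with a rank argument to obtain exact interpolation at $|X|=P$.

Several other tools are borrowed. Lemma 4 is the core of Ax's proof of the functional Schanuel conjecture [1]. The predimension in Appendix A.4 goes back to Hrushovski and was developed for exponential fields by Zilber [21] and Kirby [6]. Our use of analytic stratifications is in the spirit of [14]. The tangent-space argument for the mapping follows the pattern of Terracini's lemma, and Corollary 2 uses the standard lazy-training argument [3].

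## 7. Conclusion

The parameter count of a SIREN is its exact sampling threshold. On up to $P$ spread pixels the network fits every image. From $P+1$ pixels on, almost every network is determined up to symmetries and folding of its mapping frequencies. This gives a precise form to the analogy with sparsity proposed in [20].

We do not know whether the bound in Theorem 2 can be reduced to $O(P)$. The constants in our corollaries are not explicit, and estimating them would say how much precision the samples need. It would also be useful to find the threshold for several output channels.

# Appendix

## A. Deferred proofs

### A.1 Preliminary lemmas

A nonzero analytic function on a connected open set is nonzero almost everywhere. We use this, and Fubini's theorem, without further mention. Given a finite set of pixels, we fix a nonzero $a\in\mathbb Z^D$ such that $n(x)=\langle a,x\rangle$ is injective on it.

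Two elementary facts will recur.

**(S)** Let $Y\subset\mathbb R^D$ be finite and $H\subsetneq\mathbb R^Y$ a subspace. For almost every $(\omega,\varphi)$, the vector $(\sin(\langle\omega,x\rangle+\varphi))_{x\in Y}$ is not in $H$. Indeed, for a nonzero $c\perp H$, the function $\operatorname{Im}\big(e^{i\varphi}\sum_xc_xe^{i\langle\omega,x\rangle}\big)$ is not identically zero.

**(D)** A sum of rational functions has the largest degree of its terms, provided that degree is attained once. Nonzero rational functions of distinct degrees are linearly independent over $\mathbb C$. The maximum of $m$ affine functions of one variable with distinct slopes is attained more than once at no more than $m-1$ points. We set $\deg0=-\infty$.

The first lemma lets us treat the hidden preactivations as free angles.

**Lemma 1.** *Let $Y\subset\mathbb R^D$ be finite. Introduce a variable $U_j^{(\ell)}(x)$ for each hidden neuron and each $x\in Y$.*

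*(a) Let $\Phi(\theta,U)\not\equiv0$ be a trigonometric polynomial in $U$. Suppose its coefficients are polynomials in the parameters of layers $1,\dots,L$, with coefficients analytic in $(\Omega,\phi)$. Then $\Phi(\theta,v)\neq0$ for almost every $\theta$, where $v$ denotes the true preactivations.*

*(b) For $0\le\ell\le L-1$ and almost every $\theta$, the numbers $\sin v_1^{(\ell)}(x)$, $x\in Y$, are linearly independent over $\mathbb Q$.*

*Proof.* We prove by induction on $m$ both (a) for expressions involving only angles of layers at most $m$, and (b) for $\ell=m$. For $m=0$, (a) is immediate and (b) follows from (S).

For $m\ge1$, write $\Phi=\sum_s\Phi_se^{i\langle s,U^{(m)}\rangle}$, a finite sum over integer arrays $s$. Substitute the true preactivations, and fix typical values of all parameters outside layer $m$. By induction, the $\Phi_s$ become polynomials in $(W^{(m)},b^{(m)})$, not all zero.

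The exponents $\langle s,v^{(m)}\rangle$ are linear forms in these variables. They are distinct by (b) for layer $m-1$, because the coefficient of $W^{(m)}_{j1}$ is $\sum_xs_j(x)\sin v_1^{(m-1)}(x)$. Exponentials of distinct linear forms are linearly independent over polynomials. This proves (a). Applying (a) to each nontrivial rational combination of the $\sin U_1^{(m)}(x)$ proves (b). ∎

In particular, the functions $\theta\mapsto e^{iv_j^{(\ell)}(x)}$ of the hidden neurons are algebraically independent over $\mathbb C$. This fails for the mapping, which needs a separate lemma.

**Lemma 2.** *Let $Y\subset\mathbb Z^D$ be finite and let $H\subset\mathbb R^Y$ be a subspace of dimension $h$. Suppose that every nonzero real polynomial of degree at most two is nonzero at $2h+4$ or more points of $Y$. Put $v(x)=\langle\omega,x\rangle+\varphi$. For almost every $(\omega,\varphi)$, a relation*

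$$
Q\cos v+(\mu_0+\mu_1n)\sin v\in H,
$$

*with $Q$ a polynomial of degree at most two and $\mu_0,\mu_1$ scalars, forces $Q=0$ and $\mu_0=\mu_1=0$.*

*Proof.* Put $\zeta_d=e^{i\omega_d}$ and $t=e^{-2i\varphi}$. After column operations over $\mathbb C$, the claim is the linear independence on $Y$ of a basis of $H$ together with

$$
x^\alpha(\zeta^x+t\zeta^{-x})\quad(|\alpha|\le2),\qquad \zeta^{-x},\qquad n(x)\zeta^{-x}.
$$

The maximal minors are Laurent polynomials in $\zeta$ and polynomials in $t$. It suffices to show that one remains nonzero after substituting $t=0$ and $\zeta_d=q^{a_d}$, with $q$ an indeterminate. Otherwise there is a relation

$$
p_+(x)q^{n(x)}+p_0(x)+p_-(x)q^{-n(x)}=0\qquad(x\in Y)
$$

with coefficients in $\mathbb C[q]$. Here $p_+$ has degree at most two in $x$, $p_-$ is affine in $n(x)$, $p_0\in H\otimes\mathbb C[q]$, and $(p_+,p_-)\ne(0,0)$.

For each nonzero polynomial among $p_\pm$, discard the points where its leading coefficient in $q$ vanishes. For $p_-$ this is at most one point, so at least $2h+3$ points remain. On them $d_\pm=\deg_qp_\pm(x)$ are constant, and at least one is finite.

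The values $p_0(x)$ lie in a complex space of dimension at most $h$. They thus have at most $h+1$ degrees, counting $-\infty$, and three remaining points share the same degree $d_0$. At each of these, the maximum of $d_++n(x)$, $d_0$ and $d_--n(x)$ must be attained twice. By (D) this is possible for at most two values of $n(x)$, a contradiction. ∎

**Lemma 3.** *Let $G:\mathbb R^p\times\mathbb R^q\to\mathbb R^m$ be analytic. For almost every $\mu_0$, each solution of $G(\mu_0,w_0)=0$ extends to an analytic map $w(\mu)$ on a ball about $\mu_0$, with $w(\mu_0)=w_0$ and $G(\mu,w(\mu))=0$.*

*Proof.* The zero set of $G$ is a countable union of analytic submanifolds [2]. By Sard's theorem, almost every $\mu_0$ is a regular value of the projection of each of them to $\mathbb R^p$. An analytic submersion has a local analytic section through each point. ∎

Fix a ball in a Euclidean space. Let $\mathcal A$ be the ring of complex-valued real-analytic functions on it, and let $\mathbb F$ be its fraction field. Let $d:\mathbb F\to\mathcal D$ be the universal $\mathbb C$-linear derivation, so that $\mathcal D$ is the space of Kähler differentials. The map $d$ obeys the sum and product rules, but not the chain rule for the exponential. For $u\in\mathcal A$ put

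$$
\Delta(u)=\frac{d(e^{iu})}{ie^{iu}}-du .
$$

The map $\Delta$ is additive, hence $\mathbb Q$-linear, and it vanishes on $\mathbb C$. Also

$$
d\sin u=\cos u\,\big(du+\Delta(u)\big).\tag{3}
$$

We use the following result of Rosenlicht [10, Proposition 4]. *If $c_1,\dots,c_m\in\mathbb C$ are linearly independent over $\mathbb Q$, $E_1,\dots,E_m\in\mathbb F^\times$, $w\in\mathbb F$, and $\sum_jc_j\,dE_j/E_j+dw=0$, then every $E_j$ is algebraic over $\mathbb C$, hence constant.*

**Lemma 4 (Ax [1]).** *If $u_1,\dots,u_m\in\mathcal A$ are linearly independent over $\mathbb Q$ modulo $\mathbb C$, then $\Delta(u_1),\dots,\Delta(u_m)$ are linearly independent over $\mathbb F$. Consequently, the field generated over $\mathbb C$ by the $u_j$ and $e^{iu_j}$ has transcendence degree at least $m$.*

*Proof.* Each partial derivative $\partial$ acts on $\mathcal D$ by $\mathcal L(\alpha\,d\beta)=(\partial\alpha)\,d\beta+\alpha\,d(\partial\beta)$. Since $\mathcal L(dE/E)=d(\partial E/E)$, we have $\mathcal L\Delta(u)=0$.

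Suppose there is a relation among the $\Delta(u_j)$, and take a shortest one with one coefficient equal to $1$. Applying each $\mathcal L$ shows that all its coefficients are constant. Write them as integer combinations of $\mathbb Q$-independent numbers $c_j$. The relation becomes $\sum_jc_j\Delta(w_j)=0$, where the $w_j$ are integer combinations of $u_1,\dots,u_m$, not all trivial. By Rosenlicht's result every $e^{iw_j}$, and so every $w_j$, is constant. This is a contradiction.

The last claim holds because the differentials of a subfield span a space whose dimension is its transcendence degree. ∎

### A.2 Proof of Theorem 4

We prove (b), by showing that $J$ with the extra column appended has rank $P+1$. Omitting the extra column gives a proof of (a) for $|X|\ge P$. The case $|X|<P$ follows by adding pixels.

**The formal Jacobian.** The augmented matrix represents the linear map $(\dot\theta,\tau)\mapsto\dot v^{(L)}|_X$ given by $\dot v^{(0)}=\dot\Omega x+\dot\phi$ and

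$$
\dot v^{(\ell)}=\dot W^{(\ell)}\sin U^{(\ell-1)}+\dot b^{(\ell)}+W^{(\ell)}\big(\cos U^{(\ell-1)}\odot\dot v^{(\ell-1)}\big)+\tau k^{(\ell)},\tag{4}
$$

where $k^{(L)}=0$ and $U=v$. By Lemma 1(a), it suffices to make this map injective for one choice of $\theta$ and of *free* hidden angles $U$, keeping $U^{(0)}=v^{(0)}$.

Let $\ell_0$ be the highest layer with a nonconstant $k_j^{(\ell_0)}$. Renumber so that $j=1$, and call this neuron *marked*. Absorbing constants into the $\dot b^{(\ell)}$, we may assume $k^{(\ell)}=0$ for $\ell>\ell_0$. Let $W^{(1)}$ be the $T\times T$ identity followed by zero rows. For $\ell\ge2$, let all entries of $W^{(\ell)}$ be $1$.

**Assigning pixels to neurons.** We choose disjoint blocks $X_{\ell,j}\subset X$ for $1\le\ell\le L$ and $1\le j\le F_\ell$. Each has $F_{\ell-1}+1$ points, with $D+1$ more if $\ell=1$ and $j\le T$, and one more for the marked neuron. The total is $P+1$.

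If $\ell_0\ge2$, first put into the marked block two points where $k_1^{(\ell_0)}$ differs. Next, for $j=1,\dots,T$ in turn, put into $X_{1,j}$ a set of $D+3$ unused points on which

$$
1,\quad\sin v_j^{(0)},\quad\cos v_j^{(0)},\quad x_1\cos v_j^{(0)},\ \dots,\ x_D\cos v_j^{(0)}\tag{5}
$$

are independent for almost every $(\omega_j,\phi_j)$. If neuron $(1,1)$ is marked, include $k_1^{(1)}$ in its list and take $D+4$ points.

Lemma 2 provides these sets. For a marked neuron we apply it to all of $X$, with $h=2$, using $(T+1)(D+3)\ge12$. At every other step, at most $2+(T-1)(D+3)$ points have been used. At least $2D+4\ge6$ unused points then lie off any quadric, so the lemma applies with $h=1$.

Fill the remaining places in all blocks arbitrarily. By (S), we can adjoin the vectors $\sin v_t^{(0)}$, $t\ne j$, to the list for $X_{1,j}$ one at a time and obtain a basis. For $j>T$, the vectors $1,\sin v_1^{(0)},\dots,\sin v_T^{(0)}$ likewise form a basis on $X_{1,j}$. Fix $(\Omega,\phi)$ for which all of this holds.

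**Choosing the angles.** At $x\in X_{\ell,j}$, set $U_j^{(\ell)}=0$ if $\ell<L$, and $U_1^{(m)}=0$ for $\ell<m<L$. Set all other angles in layers $\ell,\dots,L-1$ to $\pi/2$.

If $\ell\ge2$, give the angles of layer $\ell-1$ values $\pm\pi/2$. Sign vectors span $\mathbb R^{X_{\ell,j}}$, so we can choose the signs so that $1$ and the $\sin U_p^{(\ell-1)}$ form a basis on the block, together with $k_1^{(\ell_0)}$ if the block is marked. Lower angles are arbitrary.

**Injectivity.** Suppose $\dot v^{(L)}=0$ on $X$. We descend from $\ell=L$, assuming that $\dot W^{(m)}$, $\dot b^{(m)}$ and $\tau k^{(m)}$ vanish for $m>\ell$. By (4), $\dot v^{(L)}=\dot v_j^{(\ell)}$ on $X_{\ell,j}$.

For $\ell\ge2$ the cosines of layer $\ell-1$ vanish on this block, so there

$$
\dot W_j^{(\ell)}\sin U^{(\ell-1)}+\dot b_j^{(\ell)}+\tau k_j^{(\ell)}=0 .
$$

For $\ell=1$ the same equation holds, with the extra term $(\langle\dot\omega_j,x\rangle+\dot\phi_j)\cos v_j^{(0)}$ when $j\le T$. In layer $\ell_0$ we treat the marked block first, which gives $\tau=0$. On every block, the basis property forces all the coefficients to vanish. Thus $(\dot\theta,\tau)=0$. ∎

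### A.3 Proof of Theorem 1

#### A.3.1 Rational relations between aliases

Call an analytic map from a ball to a parameter space *dominant* if its derivative is surjective somewhere. Such a map pulls back nonzero analytic functions to nonzero elements of $\mathbb F$. Linear independence for almost all parameters therefore becomes linear independence over $\mathbb F$.

**Lemma 5.** *Consider an architecture with $P$ parameters and a spread set $X$ with $|X|>P$. Let $\eta,\eta'$ be dominant maps from a ball to $\mathbb R^P$ such that $f_\eta=f_{\eta'}$ on $X$. Denote their preactivations by $v$ and $v'$, and put*

$$
V=\mathbb C+\operatorname{span}_{\mathbb Q}\big\{v_j^{(\ell)}(x)-v_j^{(\ell)}(\tilde x):\ 1\le\ell<L,\ j\le F_\ell,\ x,\tilde x\in X\big\}.
$$

*Then ${v'}_j^{(\ell)}(x)-{v'}_j^{(\ell)}(\tilde x)\in V$ for every hidden neuron and all $x,\tilde x\in X$.*

*Proof.* Ordinary differentiation and dominance show that $J(\eta)$ and $J(\eta')$ have the same column space in $\mathbb F^X$. Let $c\in\mathbb F^X$ annihilate it.

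By (3), applying $d$ to a network follows the usual chain rule, except that $\Delta(v_j^{(\ell)}(x))$ is added to the differential of each bias. Hence

$$
df_\eta(x)=\sum_pJ_{xp}(\eta)\,d\eta_p+\sum_{\ell=0}^{L-1}\sum_jg_j^{(\ell)}(x)\,\Delta\big(v_j^{(\ell)}(x)\big),\tag{6}
$$

where $g_j^{(0)}=\partial f/\partial\phi_j$. Since $x$ has integer coordinates,

$$
\Delta\big(v_j^{(0)}(x)\big)=\sum_{p=1}^Dx_p\,\Delta(\Omega_{jp})+\Delta(\phi_j).
$$

The vectors $x_pg_j^{(0)}$ and $g_j^{(0)}$ are columns of $J(\eta)$. Pairing (6) with $c$ therefore removes both the first sum and the terms with $\ell=0$. The same holds for $\eta'$, so

$$
\sum_xc_x\sum_{\ell\ge1,\,j}g_j^{(\ell)}(x)\,\Delta\big(v_j^{(\ell)}(x)\big)=\sum_xc_x\sum_{\ell\ge1,\,j}{g'}_j^{(\ell)}(x)\,\Delta\big({v'}_j^{(\ell)}(x)\big).\tag{7}
$$

Let $\lambda:\mathcal A\to\mathbb Q$ be any $\mathbb Q$-linear map vanishing on $V$. By Lemma 4, the rule $\Delta(u)\mapsto\lambda(u)$ defines an $\mathbb F$-linear map on the span of $\Delta(\mathcal A)$. Apply it to (7).

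The left side becomes zero, because $\lambda(v_j^{(\ell)}(x))$ does not depend on $x$ and $g_j^{(\ell)}$ is a column of $J(\eta)$. Put $k_j^{(\ell)}(x)=\lambda({v'}_j^{(\ell)}(x))$. As $c$ was arbitrary, $\sum{g'}_j^{(\ell)}k_j^{(\ell)}$ lies in the column space of $J(\eta')$. By Theorem 4(b), every $k_j^{(\ell)}$ is constant.

Thus every functional that vanishes on $V$ vanishes on the stated differences, which must then lie in $V$. ∎

#### A.3.2 Main proof

There are countably many sets $X$, so we may fix one. By Lemma 3, for almost every $\theta$, any alias extends to an analytic map $\theta'(\theta)$ on a ball, with $f_{\theta'}=f_\theta$ on $X$. We prove the conclusion identically on this ball, and hence at its centre. All spans below are over $\mathbb F$.

We have $J(\theta)=J(\theta')\,\partial\theta'/\partial\theta$. By Theorem 4(a), the matrix $\partial\theta'/\partial\theta$ is invertible over $\mathbb F$. So $\theta'$ is dominant, as are its coordinate projections.

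We descend through the layers. Suppose that ${v'}^{(\ell+1)}=v^{(\ell+1)}$ on $X$ for some $\ell\ge1$, as is the case for $\ell=L-1$. Steps 1 and 2 establish the same equality in layer $\ell$, after a neuron symmetry.

**Step 1: matching the neurons of a hidden layer.** Write $F=F_\ell$, $v_j=v_j^{(\ell)}$ and $w_j=W_{1j}^{(\ell+1)}$. The first neuron of layer $\ell+1$ gives

$$
\sum_jw_j\sin v_j+b=\sum_jw'_j\sin v'_j+b'\qquad\text{on }X.\tag{8}
$$

Both sides are SIRENs that satisfy our assumptions and have at most $P$ parameters, so Lemma 5 applies to them. The derivatives $\partial=\partial/\partial w_j$ and $\partial=\partial/\partial b_j^{(\ell)}$ annihilate the resulting space $V$. Hence $\partial v'_p(x)$ does not depend on $x$, for every $p$.

Applying these derivatives to (8) shows that $\sin v_j$ and $w_j\cos v_j$ lie in the span of $1$ and the $e^{\pm iv'_p}$. We have $|X|>P\ge4F+5$, so the $2F+1$ vectors $1,e^{\pm iv_j}$ are independent by Lemma 1. Therefore

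$$
\operatorname{span}\{1,e^{\pm iv_j}:j\le F\}=\operatorname{span}\{1,e^{\pm iv'_j}:j\le F\}.\tag{9}
$$

Fix $p$ and put $\xi_x=(e^{iv_j(x)})_{j\le F}$. By (9), $e^{\pm iv'_p(x)}=R_\pm(\xi_x)$ for Laurent polynomials $R_\pm$ in the span of $1,\xi_1^{\pm1},\dots,\xi_F^{\pm1}$. Thus $R_+R_--1$ vanishes at every $\xi_x$.

Suppose this Laurent polynomial is nonzero. Then each $\xi_x$ has transcendence degree at most $F-1$ over the field generated by the $4F+2$ coefficients of $R_\pm$. All $F|X|$ coordinates are algebraically independent over $\mathbb C$, so

$$
F|X|\le4F+2+(F-1)|X|,
$$

which contradicts $|X|>4F+2$. Hence $R_+R_-=1$, and $R_+$ is a scalar multiple of a monomial.

The vectors on the right of (9) are independent. So, after permutations and sign changes, $e^{iv'_j}=\lambda_je^{iv_j}$ on $X$ with $\lambda_j\in\mathbb F$. Comparing coefficients in (8) gives $w'_j\lambda_j=w_j=w'_j/\lambda_j$, and thus $\lambda_j=\pm1$. After shifting biases by $\pi$ where needed,

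$$
v'_j(x)=v_j(x)+k_j(x),\qquad k_j(x)\in2\pi\mathbb Z .\tag{10}
$$

By continuity, $k$ does not depend on $\theta$.

**Step 2: removing the offsets.** Let $J_\ell$ be the Jacobian of $\theta\mapsto v^{(\ell)}|_X$. Differentiating (10) shows that $J_\ell(\theta)$ and $J_\ell(\theta')$ have the same column space. Rescaling the parameters of layer $\ell$ rescales its preactivations. This space therefore contains both $v^{(\ell)}$ and ${v'}^{(\ell)}$, and hence $k$.

So $k=J_\ell(\theta)\dot\theta$ for a vector $\dot\theta$ supported on layers $0,\dots,\ell$. By the chain rule, $\sum_jg_j^{(\ell)}k_j=J(\theta)\dot\theta$. Theorem 4(b) shows that each $k_j$ is constant on $X$, and we absorb it into the bias by a neuron symmetry.

Now ${v'}^{(\ell)}=v^{(\ell)}$ on $X$. Since $1,\sin v_1,\dots,\sin v_F$ are independent, the parameters of layer $\ell+1$ agree. Symmetries of lower layers do not change them. The descent ends with ${v'}^{(1)}=v^{(1)}$ on $X$.

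**Step 3: matching the mapping neurons.** From now on write $v_t=v_t^{(0)}$. By (S), the space $E=\operatorname{span}\{1,\sin v_1,\dots,\sin v_T\}$ has dimension $T+1$. Since $F_1\ge T$, the matrix $W^{(1)}$ has rank $T$. The equality in layer $1$ then shows that $1,\sin v'_1,\dots,\sin v'_T$ is also a basis of $E$. Fix $s$ and write

$$
\sin v'_s=\beta+\sum_t\alpha_t\sin v_t .
$$

Let $\mathcal T_t$ be the space of vectors $A\cos v_t$ with $A$ affine in $x$, and define $\mathcal T'_s$ likewise. Differentiating in $\omega_t$ and $\phi_t$ gives $\alpha_t\mathcal T_t\subset\mathcal T'_s+E$. If two coefficients $\alpha_t,\alpha_u$ were nonzero, then $\mathcal T_t+\mathcal T_u$ would have dimension at most $D+1$ modulo $E$.

To rule this out, apply Lemma 2 first to $v_u$ with $H=\operatorname{span}\{1\}$, and then to $v_t$ with $H=\operatorname{span}\{1,\sin v_u,\cos v_u\}$. Adjoin the remaining sines by (S). It follows that $\mathcal T_t$ and $\cos v_u$ together span $D+2$ dimensions modulo $E$.

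So exactly one $\alpha_t$ is nonzero, and $s\mapsto t$ is a bijection.

**Step 4: recovering the frequencies.** Renumber the neurons and drop the index, so that $\sin v'=\alpha\sin v+\beta$ with $\alpha\ne0$. By dominance, the partial derivatives of $v'$ span all affine functions of $x$. Differentiation therefore gives $\mathcal T'\subset\mathcal T+\operatorname{span}\{1,\sin v\}$. In particular,

$$
\cos v'=A\cos v+\mu\sin v+\nu,\qquad n\cos v'=\tilde A\cos v+\tilde\mu\sin v+\tilde\nu,
$$

with $A,\tilde A$ affine in $x$. Eliminating $\cos v'$,

$$
(nA-\tilde A)\cos v+(\mu n-\tilde\mu)\sin v=\tilde\nu-\nu n .
$$

Lemma 2 with $H=\operatorname{span}\{1,n\}$ gives $nA=\tilde A$ as polynomials, and $\mu=\tilde\mu=0$. Hence $A$ does not depend on $x$, and $\nu=0$.

The identity $\cos^2v'+\sin^2v'=1$ now reads $A^2(1-z^2)+(\alpha z+\beta)^2=1$. It holds at the $|X|\ge3$ distinct elements $z=\sin v(x)$ of $\mathbb F$, and so identically in $z$. Thus $\beta=0$ and $A^2=\alpha^2=1$.

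After a neuron symmetry, $e^{iv'}=e^{iv}$ on $X$, which is (2). The parameters of layer $1$ then agree, by independence of $1,\sin v_1,\dots,\sin v_T$. The remaining claims follow by taking differences in (2). ∎

### A.4 Proof of Theorem 2

By countability, fix an architecture and a finite set $X$ of more than $40F_1^2NP$ pixels. By Lemma 3, we may assume that $\Omega$ ranges over a ball, that the other parameters of both networks are analytic functions of $\Omega$, and that their outputs $f,f'$ agree on $X$. We regard preactivations as functions of $r\in\mathbb R^D$ with values in $\mathcal A$, and prove that $f=f'$.

**Step 1: a small set of pixels that accounts for all coincidences.** For a finite $S\subset\mathbb Z^D$, let $V_S$ be the sum of $\mathbb C$ and the $\mathbb Q$-span of the hidden preactivations of both networks at points of $S$. Let $K_S\subset\mathbb F$ be the field generated over $\mathbb C$ by

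- the elements $\zeta_{td}=e^{i\Omega_{td}}$, $e^{i\phi_t}$ and $e^{i\phi'_t}$;
- the weights and biases of layers $1,\dots,L$ of both networks;
- all $e^{iu}$ with $u\in V_S$.

At integer points the outputs of the mappings lie in $K_\emptyset$, so $V_S\subset K_S$. Define the predimension

$$
\delta(S)=\operatorname{trdeg}_{\mathbb C}K_S-\dim_{\mathbb Q}(V_S/\mathbb C).
$$

Then $\delta(\emptyset)\le2P$, and $\delta(S)\ge0$ by Lemma 4.

Let $x$ be a pixel, and let $u_1,\dots,u_m$ represent a $\mathbb Q$-basis of $V_{S\cup\{x\}}/V_S$. The field $K_{S\cup\{x\}}$ is algebraic over $K_S(e^{iu_1},\dots,e^{iu_m})$. Hence $\delta(S\cup\{x\})\le\delta(S)$, with equality exactly when these exponentials are algebraically independent over $K_S$.

Start from $S=\{0\}$, and add pixels as long as one lowers $\delta$. This stops with $|S|\le2P+1$. For the final $S$ and every pixel $x$, we have:

**(I)** Elements of $V_{S\cup\{x\}}$ that are distinct modulo $V_S$ have exponentials $e^{iu}$ that are linearly independent over $K_S$.

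Indeed, up to nonzero factors in $K_S$, finitely many such exponentials are distinct Laurent monomials in the algebraically independent elements $e^{iu_j/q}$, for a common denominator $q$.

**Step 2: one good pixel suffices.** Let $\mathcal V_\ell$ consist of $0$ and the functions $\pm v_j^{(\ell)},\pm{v'}_j^{(\ell)}$. For a pixel $x$, consider the property

$$
u,\tilde u\in\mathcal V_\ell\ \text{ and }\ u-\tilde u\text{ nonconstant in }r\quad\Longrightarrow\quad u(x)-\tilde u(x)\notin V_S .\tag{11}
$$

Call $x$ *good* if (11) holds for $\ell=1$.

Suppose that (11) holds in a hidden layer $\ell$. Let $h$ be a $K_S$-linear combination of the functions $e^{iu}$, $u\in\mathcal V_\ell$, that is nonconstant in $r$. We claim that $h(x)\notin K_S$.

If $u-\tilde u$ is constant in $r$, it equals $u(0)-\tilde u(0)\in V_S$. We can therefore write $h=\sum_u\alpha_ue^{iu}$ with $\alpha_u\in K_S$, where $u$ runs over representatives of $\mathcal V_\ell$ modulo functions constant in $r$, including $u=0$. Some $\alpha_u$ with $u\ne0$ is nonzero. By (11) and (I), the elements $e^{iu(x)}$ are independent over $K_S$, and the claim follows.

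Differences of preactivations in layer $\ell+1$ have the form of $h$, and $V_S\subset K_S$. So (11) passes from each hidden layer to the next. At a good pixel $x\in X$, the claim applies in layer $L-1$. Since $(f-f')(x)=0\in K_S$, the function $f-f'$ is constant in $r$, and hence zero.

**Step 3: counting the other pixels.** Up to nonzero rational multiples, there are at most $4F_1^2$ nonconstant differences of elements of $\mathcal V_1$. At pixels, each has the form

$$
h(x)=\beta+\sum_{t=1}^T\big(A_t\zeta_t^x+B_t\zeta_t^{-x}\big),\qquad\zeta_t^x=\prod_d\zeta_{td}^{x_d},
$$

where $\beta,A_t,B_t\in\mathbb F$ and the $A_t,B_t$ are not all zero. Whenever $h(x)\in V_S$, the element $h(x)-\beta$ lies in a fixed complex vector space of dimension at most $m_0=2N(2P+1)+2$.

Apply a $\mathbb C(\zeta)$-linear map $\mathbb F\to\mathbb C(\zeta)$ that does not annihilate all the $A_t,B_t$. This preserves the dimension bound, so we may assume that these coefficients lie in $\mathbb C(\zeta)$. The $\zeta_{td}$ are algebraically independent, because $\Omega$ ranges over a ball. Give $\zeta_{td}$ the weighted degree $t\,a_d$.

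By (D), for all but at most $2T-1$ points of $X$, the degree of $h(x)-\beta$ is

$$
\max_t\max\big\{\deg A_t+t\,n(x),\ \deg B_t-t\,n(x)\big\}.
$$

This is a convex piecewise affine function of $n(x)$ with no zero slope, so it takes each value at most twice. A space of dimension $m_0$ contains at most $m_0$ distinct finite degrees. The number of $x\in X$ with $h(x)\in V_S$ is therefore at most

$$
2m_0+2T-1=8NP+4N+2T+3\le10NP,
$$

using $N\ge2$ and $P\ge2T+3$. At most $40F_1^2NP$ points of $X$ fail to be good, so $X$ contains a good pixel. ∎

### A.5 Proof of Theorem 3

A constant image is produced by the output bias. In the remaining cases, we add pixels outside $X'$ and extend $y$ so that $|X|=P$ and $y$ is nonconstant. Rescaling the output layer, we may assume $|y|<1$ and $|y'|<1$. Put $F=F_{L-1}$, $W^{(L)}=(1,\dots,1)$ and $b^{(L)}=0$.

**Step 1: angles that fit the image.** We claim that there are angles $U^{(L-1)}$ with

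$$
\sum_j\sin U_j^{(L-1)}(x)=y(x)\qquad(x\in X)\tag{12}
$$

for which the determinant of the formal Jacobian (4), without $\tau$, is not identically zero in the other parameters and angles.

Row $x$ of this matrix depends linearly on

$$
(\kappa,\sigma,\iota)=\big(\cos U^{(L-1)}(x),\ \sin U^{(L-1)}(x),\ 1\big)\in\mathbb R^{2F+1}.
$$

Under (12), these vectors span the hyperplane $H_x=\{\sum_j\sigma_j=y(x)\iota\}$. Indeed, $\sigma$ ranges over a relatively open set of solutions in $(-1,1)^F$, and replacing $U_j$ by $\pi-U_j$ changes only the sign of $\kappa_j\ne0$. By multilinearity of the determinant, it suffices to choose one vector in each $H_x$ that makes it nonzero.

Use the construction of Appendix A.2 without a marked neuron. Begin by placing two points with different values of $y$ in the output block $X_{L,1}$. At these two points take $(\kappa,\sigma,\iota)=(0,y(x)e_1,1)$. At the other $F-1$ points of that block take $(0,e_j-e_1,0)$, for $j=2,\dots,F$. These rows force $\dot W^{(L)}=0$ and $\dot b^{(L)}=0$.

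At all other points keep the $\kappa$ of Appendix A.2, and take $\sigma=0$ and $\iota=0$. The rest of the injectivity argument is unchanged, which proves the claim. Fix such angles, call them $U$, and extend them to $X'$ so that (12) holds there with $y'$.

**Step 2: realizing the angles.** Let $\psi$ collect the parameters of layers $0,\dots,L-2$, and put $A=(W^{(L-1)},b^{(L-1)})$. Let $Z(\psi)$ have columns $(\sin v^{(L-2)}(x),1)$ for $x\in X\cup X'$.

By Lemma 1, almost every $(\psi,A)$ has two properties. The determinant from Step 1 is nonzero when the lower angles take their true values, and the entries of $AZ(\psi)$ are linearly independent over $\mathbb Q$. Fix such a pair, with $(\Omega,\phi)$ in the prescribed open set. By Kronecker's theorem, there are real numbers $\lambda_m\to\infty$ with $\lambda_mAZ(\psi)\to U$ modulo $2\pi$.

Let $G_m(\xi,B,w,b)$ be the output on $X\cup X'$ of the network with lower parameters $\psi+\xi/\lambda_m$, last hidden layer $\lambda_mA+B$, and output layer $(W^{(L)}+w,b)$. By Taylor's theorem, $G_m$ converges in $C^1$ on compact sets to

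$$
G(\xi,B,w,b)=(W^{(L)}+w)\sin\big(U+A\,\partial_\xi Z(\psi)+BZ(\psi)\big)+b,
$$

where $\partial_\xi$ is the derivative in direction $\xi$.

We have $G(0)=(y,y')$, and the derivative of $G|_X$ at $0$ is the invertible matrix above. The inverse function theorem is stable under small $C^1$ perturbations. So, for large $m$, the equation $G_m|_X=y$ has a solution with invertible derivative, and these solutions tend to $0$. The corresponding values on $X'$ tend to $y'$, and the mapping parameters tend to $(\Omega,\phi)$. ∎

### A.6 Proofs of the corollaries

*Corollary 1(a).* Take $\theta$ satisfying Theorem 1 and Theorem 4(a). If $\bar\theta\in\mathcal K$ has the same samples, then it is the image of $\theta$ under a neuron symmetry. So $f_{\bar\theta}=f_\theta$, and $J(\bar\theta)$ is injective. Near $\bar\theta$, the left side of the inequality is $O(\|\theta'-\bar\theta\|)$, while the maximum over $X$ is at least a positive multiple of $\|\theta'-\bar\theta\|$. Near any other point of $\mathcal K$, the maximum over $X$ is bounded away from zero. Compactness gives the constant. ∎

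*Corollary 1(b).* The pairs $(\theta,e)$ with $\operatorname{rank}J(\theta)=P$ and $J(\theta)^\top e=0$ form a smooth vector bundle of total dimension $|X|$. Its part over the null set excluded in Theorem 1 is null. So is the image of that part under $(\theta,e)\mapsto f_\theta|_X+e$. Every $y$ that has an excluded stationary point of rank $P$ lies in this image. ∎

*Corollary 2.* Theorem 3 gives $\theta_0$ with $f_{\theta_0}|_X=0$ and $J(\theta_0)$ of full row rank. On some ball of radius $\rho$ about $\theta_0$ we have $JJ^\top\succeq\alpha I$ and $\|J\|\le\beta$, with $\alpha>0$. While the gradient flow of $\frac12\|f_\theta|_X-y\|^2$ stays in this ball, its residual has norm at most $e^{-\alpha t}\|y\|$, so its path has length at most $\beta\|y\|/\alpha$. For $\|y\|\le c=\alpha\rho/(2\beta)$ it never leaves the ball, and it converges exponentially fast to an exact fit. ∎
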